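# AN OBLIVIOUS PROXIMAL GRADIENT METHOD WITH THE OPTIMAL RATE FOR EVERY STRONGLY CONVEX REGULARIZER

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unified proximal gradient method of Zhang and Zhang converges linearly, but not at the accelerated rate, when the regularizer is strongly convex with a modulus $\nu$ that the method never uses. We ask whether long proximal steps alone can give the accelerated rate, and show that they can. We construct a method whose coefficients are all drawn in advance and depend only on a Lipschitz constant $L$. It uses no function values, inner products or tests. An iteration costs one gradient and, on average, at most two proximal steps. The expected objective gap is $\mathcal O\big(t^{-2}\exp(-t\sqrt{\nu/L}/32)\big)$ simultaneously for all $0\le\nu\le L/4$. The same method also adapts to local and to uniform convexity of the regularizer. No method with predetermined coefficients has this rate when the strong convexity belongs to the smooth term. Finally, we determine, up to a constant factor, how long the proximal steps must be on average.

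*2020 Mathematics Subject Classification.* Primary: 90C25; Secondary: 90C26, 65Y20.

*Key words and phrases.* Composite optimization, extrapolation, oblivious method, unknown strong convexity, optimal linear convergence.

## 1. Introduction.

This paper concerns the problem
$$\min_{x\in\mathbb R^n}F(x):=f(x)+h(x),\tag{1}$$
where $\nabla f$ is Lipschitz continuous with a known constant $L$, and $h$ is a proper closed convex function accessed through its proximal operator. Typically, $h$ is a regularizer plus the indicator function of a closed convex set. If $f$ is convex and $h$ is strongly convex with a known modulus $\nu$, accelerated methods reach accuracy $\epsilon$ with $\mathcal O(\sqrt{L/\nu}\ln(1/\epsilon))$ gradients, and this order is optimal [12]. Their extrapolation factor depends on $\nu$. The relevant modulus is often unknown, even if $h$ is given explicitly. For a curved constraint, for example, it depends on the Lagrange multiplier at the solution.

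There are two established approaches to an unknown modulus. The first monitors the run and reacts to tests on norms or function values. It goes back to [13], and recent versions attain the optimal order [9, 10]. The second fixes all coefficients in advance. Such methods are called *oblivious* by Arjevani and Shamir [1], who used residual polynomials to study what they lose when the modulus is unknown. FISTA [3] is oblivious and converges linearly under strong convexity, with a guaranteed factor of the form $1-c\nu/L$ [11]. The best oblivious guarantees we know of come from scheduled restarts [5, 15], and they miss the optimal order by logarithmic factors. In [5] the extra factor is $\log(\sqrt{L/\nu}\ln(1/\epsilon))$.

Our question comes from the method UPG-E of Zhang and Zhang [17], which builds on [7]. For convex $f$ and without restart, it forms $\widehat x_t=\beta_t\breve x_t+(1-\beta_t)x_t$ with $\beta_t=2/(t+1)$. It then takes a short proximal gradient step from $\widehat x_t$, of stepsize at most $1/L$, and a long one from $\breve x_t$, of stepsize $t/(2L)$. Through the long step, $\nu$ produces a damping term in the energy estimate. As a result, the hypothesis $\nu>0$ can replace restarting in the linear convergence theorem [17, Theorem 4.3(c)].

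The rate so obtained is not accelerated. For $f=0$, $h(x)=\nu x^2/2$ and $x_1=1$, every $\breve x_t$ is positive. Hence $x_{t+1}\ge\widehat x_t/(1+\nu/L)$, and induction gives
$$x_{t+1}\ge\frac{2}{t(t+1)}(1+\nu/L)^{-t}.$$
It is therefore natural to ask: *can long proximal steps with predetermined stepsizes supply the optimal damping for every $\nu$ at once?*

We answer this with an oblivious proximal gradient method with extrapolation (OPG-E). For convex $f$, a minimizer $x^*$ and every modulus $0\le\nu\le L/4$, it satisfies
$$\mathbb E[F(x_t)-F(x^*)]\le\frac{56L\|x_0-x^*\|^2}{t^2}\exp\Big(-\frac t{32}\sqrt{\frac\nu L}\Big),\qquad t\ge1.\tag{2}$$
Here $x_t$ costs $t$ gradients and at most $2t$ proximal steps in expectation. A deterministic version satisfies (2) with $\mathcal O(\log t)$ proximal steps in iteration $t$. To our knowledge, these are the first oblivious methods for (1) that attain the optimal order without knowing the modulus.

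We also show that (2) is impossible for oblivious methods if the modulus belongs to $f$, or if each iteration takes a bounded number of proximal steps of bounded stepsize. Thus curvature in $f$ and curvature in $h$, which are interchangeable when the modulus is known, are not interchangeable for oblivious methods.

Several ingredients have precedents. We use the resolvent formula for a square root [2], and the randomization is a single-term multilevel estimator in the sense of [14]. Random resetting of the momentum, at a rate tuned to a known modulus, appears in [6]. The energy in Theorem 3.5 is of the type used in [4, 16]. The polynomial case of our lower bound is a form of the classical obstruction to fast decreasing polynomials [8]. The main new ingredient is a nested chain of proximal steps, analyzed in Lemma 3.3.

Section 2 states the method. Sections 3 and 4 prove its global and linear convergence. Section 5 gives the lower bounds, and Section 6 concludes.

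## 2. Algorithm description.

The following is assumed in all results.

**Assumption 2.1.** The gradient of $f$ is $\mathcal L$-Lipschitz continuous on $\mathbb R^n$, and $h$ is proper, closed and convex.

Thus, for some $\mu\in[0,\mathcal L]$ and all $x,y$,
$$-\frac\mu2\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac{\mathcal L}2\|y-x\|^2.\tag{3}$$
We take $\mu=0$ when $f$ is convex, and write $\operatorname{Prox}_{\alpha h}(y)=\arg\min_x\{\alpha h(x)+\frac12\|x-y\|^2\}$.

---

**Alg. 1.** An oblivious proximal gradient method with extrapolation (OPG-E)

*Initialization:* Choose $x_0\in\operatorname{dom}h$, $L\ge\mathcal L$, $\theta_t\in[0,1]$ and $N_t\in\{1,2,\dots,\infty\}$. Set
$$x_1=\operatorname{Prox}_{h/L}(x_0-\nabla f(x_0)/L),\qquad s_1=L(x_0-x_1)-\nabla f(x_0).$$

*For* $t=1,2,\dots$

1. Set $v_t=\theta_t(x_t-x_{t-1})$ and $(u^0,r^0,a^0)=(x_t,s_t,v_t)$.
2. Independently draw $J_t=j$ with probability $2^{-j-1}$ for each integer $1\le j\le N_t$, and $J_t=0$ with the remaining probability.
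3. For $j=1,\dots,J_t$, compute
$$u^j=\operatorname{Prox}_{4^jh/L}\big(u^{j-1}+2^jv_t+4^jr^{j-1}/L\big),$$
$$a^j=2^{-j}(u^j-u^{j-1}),\qquad r^j=r^{j-1}+2^{-j}L(v_t-a^j).$$
4. Set $w_t=a^{J_t}$ and $\widehat x_t=x_t+w_t$.
5. Set $x_{t+1}=\operatorname{Prox}_{h/L}(\widehat x_t-\nabla f(\widehat x_t)/L)$ and $s_{t+1}=L(\widehat x_t-x_{t+1})-\nabla f(\widehat x_t)$.

*end*

---

The default parameters are
$$\theta_t=\frac{t-1}{t+4},\qquad N_t=\lfloor\log_2(t+8)\rfloor-2.\tag{4}$$
We make three comments.

First, the optimality conditions of the proximal steps give $s_t\in\partial h(x_t)$ and $r^j\in\partial h(u^j)$. Since $\mathbb EJ_t\le\sum_{j\ge1}j2^{-j-1}=1$, an iteration takes at most two proximal steps on average. Only a fixed number of vectors is stored, and all $J_t$ can be drawn before the problem is seen. If (1) is an orthogonal direct sum of smaller problems, the iteration decouples, so our bounds hold for each block with its own modulus. Like FISTA, and unlike UPG-E, the method may evaluate $\nabla f$ outside $\operatorname{dom}h$.

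Second, suppose that $h$ is quadratic with Hessian $LH$. Then $a^j=(I+4^jH)^{-1}v_t$, and the mean reduction of the momentum is
$$\sum_{j=1}^{N_t}2^{j-1}H(I+4^jH)^{-1}v_t.$$
This is a dyadic Riemann sum for $\int_0^\infty H(I+y^2H)^{-1}v_t\,dy=\frac\pi2H^{1/2}v_t$. So step 3 imitates the square-root damping of an optimally tuned method. This observation motivates the construction but is not used in the proofs.

Third, the *deterministic version* runs step 3 up to $j=N_t<\infty$ and replaces $w_t$ by its mean,
$$w_t=v_t-\frac{r^{N_t}-r^0}{2L}.$$
All results of Sections 3 and 4 hold for this version without expectations.

## 3. Global convergence.

For $s\in\partial h(u)$, let
$$D(z;u,s)=h(z)-h(u)-\langle s,z-u\rangle\ge0.$$

**Assumption 3.1.** For some $0<\nu\le L/4$, we have $D(z;u,s)\ge\frac\nu2\|z-u\|^2$ for all $z,u$ and $s\in\partial h(u)$.

A modulus larger than $L/4$ may simply be replaced by $L/4$. Dividing $f$ and $h$ by $L$ does not change the iterates. **We therefore take $L=1$ in the lemmas and proofs of Sections 3 and 4**, and state the theorems for general $L$.

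Put $\widehat x_0=x_0$, $w_0=0$, $d_t=x_t-x_{t-1}$ and $g_t=L(\widehat x_t-x_{t+1})$. Let $\mathbb E_t$ denote expectation given $J_1,\dots,J_{t-1}$. In the analysis, the chain in step 3 is defined for all $j\le N_t$, whether or not it is computed. It does not depend on $J_t$.

When $f$ is convex and (1) has a minimizer $x^*$, we write $s^*=-\nabla f(x^*)\in\partial h(x^*)$ and $\Delta_t=F(x_t)-F(x^*)$. In the lemmas and proofs we translate so that $x^*=0$, and define
$$D_t=D(x^*;x_t,s_t),\qquad V_t(\rho)=\Delta_t+\rho D_t+\tfrac12\|(1-\rho)d_t+\rho x_t\|^2.\tag{5}$$
Note that $(1-\rho)d_t+\rho x_t=d_t+\rho x_{t-1}$.

The first lemma is the usual proximal gradient estimate, except that it retains the term $D_{t+1}$.

**Lemma 3.2.** *For $t\ge0$,*
$$F(x_{t+1})+\tfrac12\|d_{t+1}\|^2+\tfrac{1-\mathcal L}2\|g_t\|^2\le F(x_t)+\tfrac{1+\mu}2\|w_t\|^2.\tag{6}$$
*If $f$ is convex and $x^*=0$ solves (1), then for every $\rho\in(0,1]$,*
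$$V_{t+1}(\rho)\le(1-\rho)\Delta_t+\tfrac12\|w_t+\rho x_t\|^2.\tag{7}$$

*Proof.* Since $\nabla f(\widehat x_t)+s_{t+1}=g_t$, the two sides of (3) give, for $z\in\operatorname{dom}h$,
$$F(x_{t+1})+D(z;x_{t+1},s_{t+1})\le F(z)+\langle g_t,x_{t+1}-z\rangle+\tfrac{\mathcal L}2\|g_t\|^2+\tfrac\mu2\|z-\widehat x_t\|^2.$$
Moreover, for every $z$,
$$\langle g_t,x_{t+1}-z\rangle+\tfrac12\|g_t\|^2=\tfrac12\|\widehat x_t-z\|^2-\tfrac12\|x_{t+1}-z\|^2.$$
Taking $z=x_t$ proves (6). For (7), add the inequalities for $z=x_t$ and $z=0$ with weights $1-\rho$ and $\rho$. Then use $\mu=0$, $\mathcal L\le1$ and the identity at $z=(1-\rho)x_t$. ∎

The chain contains stepsizes of all scales, and most of them are wrong for the given problem. The next lemma bounds their total effect. Because the steps are nested, their costs telescope, and $D(z;x_t,s_t)$ is charged only once. Let $\pi_j=2^{-j-1}$ and
$$W_t=\sum_{j=1}^{N_t}\pi_j\big(\|v_t\|^2-\|a^j\|^2\big).$$

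**Lemma 3.3.** *For $t\ge1$ and all $j\le N_t$, we have $\|a^j\|\le\|v_t\|$ and $\|r^j-s_t\|\le\|v_t\|$. For $z\in\operatorname{dom}h$, $\rho\ge0$ and every integer $0\le m\le N_t$,*
$$\mathbb E_t\|w_t+\rho(x_t-z)\|^2\le\|v_t+\rho(x_t-z)\|^2-W_t+\rho D(z;x_t,s_t)+2\rho\sqrt{W_tB_m},\tag{8}$$
*where*
$$B_m=(2^{m+2}-4)\|v_t\|^2+(2^{-m-1}-2^{-N_t-1})\|x_t-z\|^2.$$

*Proof.* We omit the index $t$ and put $b^j=v-a^j$. By monotonicity of $\partial h$,
$$\langle a^j,b^j\rangle=\langle u^j-u^{j-1},r^j-r^{j-1}\rangle\ge0.\tag{9}$$
Hence $\|a^j\|^2+\|b^j\|^2\le\|v\|^2$. Summing the increments of the chain, we obtain
$$\|r^j-s\|\le\|v\|,\qquad\|u^j-x\|\le2^{j+1}\|v\|,\qquad\sum_{j=1}^N\pi_j\|b^j\|^2\le W.\tag{10}$$
Expanding the square gives
$$\mathbb E_t\|w+\rho(x-z)\|^2=\|v+\rho(x-z)\|^2-W+2\rho\sum_{j=1}^N\pi_j\langle b^j,z-x\rangle.\tag{11}$$

We have $2\pi_jb^j=r^j-r^{j-1}$, and the definition of $D$ gives
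$$\langle r^j-r^{j-1},z-u^j\rangle=D(z;u^{j-1},r^{j-1})-D(z;u^j,r^j)-D(u^j;u^{j-1},r^{j-1}).$$
Summing over $j\le m$ and using $D\ge0$, we get
$$2\sum_{j=1}^m\pi_j\langle b^j,z-u^j\rangle\le D(z;x,s).$$
The rest of the sum in (11) is
$$\sum_{j=1}^m\pi_j\langle b^j,u^j-x\rangle+\sum_{j=m+1}^N\pi_j\langle b^j,z-x\rangle.$$
By (10) and the Cauchy–Schwarz inequality, it is at most
$$\sqrt W\Big(\sum_{j=1}^m2^{j+1}\|v\|^2+\sum_{j=m+1}^N2^{-j-1}\|x-z\|^2\Big)^{1/2}=\sqrt{WB_m}.$$
This proves (8). For the deterministic version, (11) holds with "$\le$" by convexity of the squared norm, and the rest is unchanged. ∎

Next we bound the damping $W_t$ from below. For two points $(u,s)$ and $(u',s')$ of the graph of $\partial h$, consider the condition
$$\langle s-s',u-u'\rangle\ge\sigma^2\|u-u'\|^2-\varepsilon,\tag{12}$$
where $\varepsilon\ge0$. Under Assumption 3.1, it always holds with $\sigma=\sqrt\nu$ and $\varepsilon=0$.

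**Lemma 3.4.** *Let $0<\sigma\le1/2$ and $2^{N_t}>1/\sigma$. If consecutive points $(u^j,r^j)$ of the chain satisfy (12), then*
$$W_t\ge0.6\,\sigma\|v_t\|^2-2.1\,\sigma\varepsilon.$$

*Proof.* Fix $j\ge1$ and put $\xi=2^j\sigma$. By (9) and (12),
$$(1+\xi^2)\|a^j\|^2\le\varepsilon+\langle a^j,v_t\rangle\le\varepsilon+\frac{1+\xi^2}2\|a^j\|^2+\frac{\|v_t\|^2}{2(1+\xi^2)}.$$
Since $\pi_j=\sigma/(2\xi)$, it follows that
$$\pi_j\big(\|v_t\|^2-\|a^j\|^2\big)\ge\frac\sigma2\psi(\xi)\|v_t\|^2-\frac{\sigma\varepsilon}{\xi(1+\xi^2)},\qquad\psi(\xi)=\frac{\xi(2+\xi^2)}{(1+\xi^2)^2}.$$

The hypotheses provide one index $1\le j\le N_t$ with $\xi\in(1/2,1]$ and another with $\xi\in(1,2]$. The derivative $\psi'$ has the sign of $2-3\xi^2-\xi^4$, so the minimum of $\psi$ on an interval is at an endpoint. We have $\psi(1/2)=0.72$, $\psi(1)=0.75$ and $\psi(2)=0.48$. On the two intervals, $1/(\xi(1+\xi^2))$ is at most $1.6$ and $0.5$, respectively. Adding these two terms proves the claim, because the other terms of $W_t$ are nonnegative. ∎

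For convex $f$, (7) and (8) with $z=x^*=0$ combine into
$$\mathbb E_tV_{t+1}(\rho)\le(1-\rho)\Delta_t+\frac\rho2D_t+\frac12\|v_t+\rho x_t\|^2-\frac{W_t}2+\rho\sqrt{W_tB_m}.\tag{13}$$
We first use this to show that the chain preserves the optimal convex rate.

**Theorem 3.5.** *Let $f$ be convex, let $x^*$ solve (1), and use the parameters (4). Then*
$$\mathbb E\Delta_t\le\frac{8L\|x_0-x^*\|^2}{(t+3)^2},\qquad t\ge1.$$

*Proof.* Let $\tau_t=(t+4)/2$ and
$$\Phi_t=\tau_{t-1}^2\Delta_t+\tau_{t-1}D_t+\tfrac12\|\tau_{t-1}d_t+x_{t-1}\|^2+\tfrac12\|x_{t-1}\|^2,\tag{14}$$
so that $\Phi_{t+1}=\tau_t^2V_{t+1}(1/\tau_t)+\frac12\|x_t\|^2$. Take $\rho=1/\tau_t$ and $m=N_t$ in (13). By (4), $B_m\le2\tau_t\|v_t\|^2$. Also, $-W_t/2+\rho\sqrt{W_tB_m}\le\rho^2B_m/2$.

Put $c=(t-1)/2$. Then $\tau_tv_t=cd_t$ and $\tau_t\|v_t\|^2\le c\|d_t\|^2$, so
$$\mathbb E_t\Phi_{t+1}\le\tau_t(\tau_t-1)\Delta_t+\tfrac{\tau_t}2D_t+\tfrac12\|cd_t+x_t\|^2+\tfrac12\|x_t\|^2+c\|d_t\|^2.$$
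We have $\tau_t(\tau_t-1)\le\tau_{t-1}^2$ and $\tau_t/2\le\tau_{t-1}=c+2$. The last two terms of (14) equal
$$\tfrac12\|(c+1)d_t+x_t\|^2+\tfrac12\|x_t-d_t\|^2=\tfrac12\|cd_t+x_t\|^2+\tfrac12\|x_t\|^2+(c+1)\|d_t\|^2.$$
Therefore $\mathbb E_t\Phi_{t+1}\le\Phi_t$.

With $t=0$ and $\rho=1$, (7) gives $\Delta_1+\frac12\|x_1\|^2\le\frac12\|x_0\|^2$. This proves the theorem for $t=1$. Since $\theta_1=0$, we have $w_1=0$, and (7) also gives $\Phi_2\le\frac{15}4\Delta_1+\|x_1\|^2\le2\|x_0\|^2$. Hence
$$\mathbb E\Phi_t\le2\|x_0\|^2,\qquad t\ge2,\tag{15}$$
which proves the theorem for $t\ge2$. ∎

For nonconvex $f$, convergence can be ensured by capping the extrapolation factor, as in [17]. The damping of the chain can also replace this cap, even for $\mu$ much larger than $\nu$.

**Theorem 3.6.** *Let $F$ be bounded below and $L>\mathcal L$. Suppose that one of the following holds:*

*(a) $\theta_t^2\le L/(L+\mu)$ for all large $t$;*

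*(b) Assumption 3.1 holds, $\mu\le0.6\sqrt{L\nu}$, and the parameters (4) are used.*

*Then $\sum_t\mathbb E\|g_t\|^2<\infty$, and almost surely every cluster point of $\{x_t\}$ is a stationary point of (1).*

*Proof.* Let $\mathcal E_t=F(x_t)-\inf F+\frac12\|d_t\|^2$. For large $t$, we have $(1+\mu)\mathbb E_t\|w_t\|^2\le\|d_t\|^2$. In case (a), this follows from $\|w_t\|\le\theta_t\|d_t\|$. In case (b), it follows from (8) with $\rho=0$, Lemma 3.4 and $(1+\mu)(1-0.6\sqrt\nu)\le1$. Thus (6) gives
$$\mathbb E_t\big[\mathcal E_{t+1}+\tfrac{1-\mathcal L}2\|g_t\|^2\big]\le\mathcal E_t$$
for large $t$. For every $t\ge1$, it also gives $\mathcal E_{t+1}+\frac{1-\mathcal L}2\|g_t\|^2\le(1+\mu)\mathcal E_t$, so all the expectations are finite. Summation proves the first claim.

Consequently, $\|\nabla f(x_{t+1})+s_{t+1}\|\le2\|g_t\|\to0$ almost surely. The second claim follows because the graph of $\partial h$ is closed. ∎

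## 4. Linear convergence.

In this section, $f$ is convex and $x^*$ solves (1). The parameters $\rho$ and $m$ in (13) do not occur in the algorithm, so we may tune them to the unknown modulus.

**Lemma 4.1.** *Let $0<\sigma\le1/2$, $\rho=\sigma/10$, $\theta_t\ge1-\sigma/5$ and $2^{N_t}>1/\sigma$. Suppose that (12) holds for consecutive points of the chain at iteration $t$, and for the two points $(x_t,s_t)$ and $(x^*,s^*)$. Then*
$$\mathbb E_tV_{t+1}(\rho)\le(1-\sigma/16)V_t(\rho)+\sigma\varepsilon.$$

*Proof.* We omit the index $t$ and write $V=V_t(\rho)$ and $X=\sigma\|x\|$. Convexity of $f$ gives $D(x;x^*,s^*)\le\Delta$. Hence, by (12),
$$X^2\le\langle s-s^*,x\rangle+\varepsilon=D+D(x;x^*,s^*)+\varepsilon\le D+\Delta+\varepsilon.\tag{16}$$

Choose $m\ge0$ with $2^m\sigma\in(1/4,1/2]$. Then $m\le N$ and $B_m\le\frac2\sigma(\|v\|^2+X^2)$. By $\rho\sqrt{WB_m}\le W/6+\frac32\rho^2B_m$ and Lemma 3.4,
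$$-\frac W2+\rho\sqrt{WB_m}\le\sigma\big(-0.17\|v\|^2+0.03X^2+0.7\varepsilon\big).$$
Next, $v=\theta d$ with $\theta\le1$ and $|\theta-1+\rho|\le\rho$. Therefore
$$\begin{aligned}
&\tfrac12\|v+\rho x\|^2-0.17\sigma\|v\|^2-\tfrac12\|(1-\rho)d+\rho x\|^2\\
&\quad=\big[(\tfrac12-0.17\sigma)\theta^2-\tfrac12(1-\rho)^2\big]\|d\|^2+\rho(\theta-1+\rho)\langle d,x\rangle\\
&\quad\le-0.07\sigma\|d\|^2+0.01\sigma\|d\|X\\
&\quad\le\sigma\big(-0.065\|d\|^2+0.005X^2\big).
\end{aligned}$$
Substituting both estimates into (13) yields
$$\mathbb E_tV_{t+1}(\rho)-V\le\sigma\big(-0.1\Delta-0.05D-0.065\|d\|^2+0.035X^2+0.7\varepsilon\big).$$
Since $\rho\le0.05$, we also have $V\le\Delta+0.05D+\|d\|^2+0.01X^2$. Consequently,
$$\mathbb E_tV_{t+1}(\rho)-(1-\sigma/16)V\le\sigma\big(-0.0375\Delta-0.046D+0.036X^2+0.7\varepsilon\big).$$
By (16), the right side is at most $\sigma\varepsilon$. ∎

The parameters (4) satisfy the conditions of Lemma 4.1 whenever $t\ge25/\sigma$, because $1-\theta_t=5/(t+4)$ and $2^{N_t}>(t+8)/8$. We can now prove the main result.

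**Theorem 4.2.** *Suppose that Assumption 3.1 holds, and let $\sigma=\sqrt{\nu/L}$.*

*(i) With the parameters (4),*
$$\mathbb E\Delta_t\le\frac\nu{10}\|x_0-x^*\|^2e^{-\sigma t/16}\qquad\text{for }t\ge25/\sigma,$$
*and (2) holds for all $t\ge1$.*

*(ii) With the constant parameters $\theta_t=1$ and $N_t=N$, where $2^N>1/\sigma$ (for example, $N=\infty$),*
$$\mathbb E\Delta_t\le1.05\,(1-\sigma/16)^t\Delta_0\qquad\text{for }t\ge1.$$

*Proof.* Let $\rho=\sigma/10$.

(i) Put $t_0=\lceil25/\sigma\rceil$ and $\tau=\tau_{t_0-1}$, so that $\rho\tau\ge1$. Write
$$d_{t_0}+\rho x_{t_0-1}=\tau^{-1}(\tau d_{t_0}+x_{t_0-1})+(\rho-\tau^{-1})x_{t_0-1}.$$
We have $\tau^{-2}+(\rho-\tau^{-1})^2\le\rho^2$. The Cauchy–Schwarz inequality, (5) and (14) then give $V_{t_0}(\rho)\le\rho^2\Phi_{t_0}$. By (15) and Lemma 4.1 with $\varepsilon=0$,
$$\mathbb E\Delta_t\le\frac{\sigma^2}{50}\|x_0\|^2e^{-\sigma(t-t_0)/16},\qquad t\ge t_0.$$
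The first claim follows from $e^{\sigma t_0/16}\le e^{25.5/16}<5$.

For $\sigma t\ge25$, (2) follows from the first claim and $\max_{y\ge0}y^2e^{-y/32}<560$. For $\sigma t<25$, it follows from Theorem 3.5 and $8e^{25/32}<56$. Theorem 3.5 also gives (2) when $\nu=0$.

(ii) Strong convexity gives $\frac12\sigma^2\|x_0\|^2\le\Delta_0$. Thus (7) with $t=0$ yields $V_1(\rho)\le1.01\Delta_0$. Now apply Lemma 4.1 for all $t\ge1$, and use $1.01/(1-\sigma/16)<1.05$. ∎

The chain only visits subgradients close to $s_t$. For this reason, curvature of $h$ near the solution suffices for the asymptotic rate.

**Theorem 4.3.** *Let $0<\nu\le L/4$, and let $\mathcal U$ be a neighborhood of $s^*$. Suppose that*
$$\langle s-s',u-u'\rangle\ge\nu\|u-u'\|^2\quad\text{whenever }s\in\partial h(u)\cap\mathcal U,\ s'\in\partial h(u')\cap\mathcal U.$$
*Then, with the parameters (4), almost surely $\Delta_t=\mathcal O\big((1-\sqrt{\nu/L}/16)^t\big)$.*

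*Proof.* The nonnegative supermartingale $\Phi_t$ is almost surely bounded. By (14), $\Delta_t\to0$ and $d_t\to0$, and hence $w_t\to0$. The standard inequality for smooth convex functions gives
$$\tfrac12\|\nabla f(x_t)-\nabla f(x^*)\|^2\le f(x_t)-f(x^*)-\langle\nabla f(x^*),x_t-x^*\rangle\le\Delta_t.$$
Therefore $s_{t+1}=w_t-d_{t+1}-\nabla f(x_t+w_t)\to s^*$.

Let $G_t$ be the event that the closed ball with center $s_t$ and radius $\|d_t\|$ lies in $\mathcal U$. This event is determined by $J_1,\dots,J_{t-1}$, and almost surely it occurs for all large $t$. On $G_t$, Lemma 3.3 places every $r^j$ in $\mathcal U$.

Let $\sigma=\sqrt\nu$. By Lemma 4.1, for each integer $T\ge25/\sigma$, the sequence
$$(1-\sigma/16)^{-t}\,V_t(\sigma/10)\prod_{i=T}^{t-1}\mathbf 1_{G_i},\qquad t\ge T,$$
is a nonnegative supermartingale, and so is almost surely bounded. Almost surely, there is a $T$ for which all these products equal one. This proves the claim. ∎

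The hypothesis holds if the conjugate $h^*$ is twice continuously differentiable near $s^*$ and $\nu\|\nabla^2h^*(s^*)\|<1$. Indeed, on a small ball we then have $u-u'=A(s-s')$, where the averaged Hessian $A$ satisfies $0\preceq A\preceq I/\nu$. In the following two examples, $h$ is an indicator function, and the admissible values of $\nu\le L/4$ depend on the solution.

- For a Euclidean ball of radius $R$, one may take any $\nu<\|\nabla f(x^*)\|/R$.
- For the positive semidefinite matrices of trace one, $h^*$ is the largest eigenvalue. One may take any $\nu$ below the gap between the two smallest eigenvalues of $\nabla f(x^*)$.

The term $\varepsilon$ in Lemma 4.1 covers uniformly convex regularizers. The single schedule (4) attains, for every degree $k$, the rate that restarts attain when tuned to $k$ and its modulus [15].

**Corollary 4.4.** *Suppose that $D(z;u,s)\ge\frac\gamma2\|z-u\|^k$ for all $z,u$ and $s\in\partial h(u)$, where $\gamma>0$ and $k>2$. With the parameters (4),*
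$$\limsup_{t\to\infty}\,t^{2k/(k-2)}\,\mathbb E\Delta_t\le C_k\,(L^k/\gamma^2)^{1/(k-2)},$$
*where $C_k$ depends only on $k$.*

*Proof.* Let $\ell=2k/(k-2)$. For $i\ge1$, put $\sigma_i=2^{-i}$, $\rho_i=\sigma_i/10$ and $\varepsilon_i=\gamma^{-2/(k-2)}\sigma_i^\ell$. For $y\ge0$, either $\gamma y^{k-2}\ge\sigma_i^2$ or $\sigma_i^2y^2\le\varepsilon_i$. In both cases, $\gamma y^k\ge\sigma_i^2y^2-\varepsilon_i$. Hence (12) always holds with $(\sigma_i,\varepsilon_i)$, and $\sigma_i^2\|x_t\|^2\le2\Delta_t+\varepsilon_i$.

For $\rho=\rho_i\le1/20$, use the identity
$$(1-\tfrac\rho2)d_t+\tfrac\rho2x_t=\frac{1-\rho/2}{1-\rho}\big[(1-\rho)d_t+\rho x_t\big]-\frac{\rho}{2(1-\rho)}x_t.$$
Half the squared norm of the left side is at most $1.06\|(1-\rho)d_t+\rho x_t\|^2+\rho^2\|x_t\|^2$. Thus
$$V_t(\rho_{i+1})\le3V_t(\rho_i)+\varepsilon_i.$$

Choose an integer $M\ge25$ with $3\cdot2^\ell e^{-M/16}\le1/2$. Set $t_i=2^iM$ and $A_i=\mathbb EV_{t_i}(\rho_i)<\infty$. By Lemma 4.1,
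$$\mathbb EV_t(\rho_i)\le e^{-\sigma_i(t-t_i)/16}A_i+16\varepsilon_i,\qquad t\ge t_i.$$
It follows that $A_{i+1}\le3e^{-M/16}A_i+49\varepsilon_i$, and hence
$$A_{i+1}/\varepsilon_{i+1}\le\tfrac12A_i/\varepsilon_i+49\cdot2^\ell.$$
So $\limsup_iA_i/\varepsilon_i\le98\cdot2^\ell$. For $t_i\le t\le t_{i+1}$, we have $\mathbb E\Delta_t\le A_i+16\varepsilon_i$ and $\sigma_i\le2M/t$, which completes the proof. ∎

## 5. Lower bounds.

We now show that both the location of the curvature and the long steps are essential.

An *oblivious method* calls $\nabla f$ and operators $\operatorname{Prox}_{\alpha h/L}$ with $\alpha>0$. Every query and every iterate is a linear combination of $x_0$ and earlier answers. The order of the calls, the stepsizes and the coefficients depend only on $L$ and on random numbers independent of the problem. The iterate $x_t$ uses at most $t$ gradients and finitely many proximal calls. If these calls have stepsizes $\alpha_i/L$, we put
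$$S_t=\sum_i\sqrt{1+\alpha_i}.$$

Consider the following problems on $\mathbb R$, with $x_0=0$ and $\lambda\in(0,1]$:
$$\text{(I)}\quad f(x)=\tfrac{L\lambda}2(x-1)^2,\ h=0;\qquad\qquad\text{(II)}\quad f=0,\ h(x)=\tfrac{L\lambda}2(x-1)^2.$$

**Lemma 5.1.** *Let $0<q<1$ and $\Gamma=\sqrt{q/(1-q)}$. There is a probability measure $\omega$ on $[q,1]$ with the following two properties. First, $\int\sqrt\lambda\,d\omega\ge\Gamma\ln(1/q)/\pi$. Second, if*
$$\varphi(\lambda)=\frac{P(\lambda)}{\prod_{i=1}^K(1+\alpha_i\lambda)},\tag{17}$$
*where $\alpha_i\ge0$ and $P$ is a polynomial of degree at most $K$ with $P(0)=1$, then*
$$\int\ln|\varphi|\,d\omega\ge-2\Gamma\sum_{i=1}^K\sqrt{1+\alpha_i}.$$

*Proof.* Let $\Lambda(\zeta)=q(1-\zeta^2)/(1-q\zeta^2)$. Define $\omega$ as the image of the measure $dy/(\pi(1+y^2))$ on $\mathbb R$ under $y\mapsto\Lambda(\mathrm iy)\in[q,1)$. Then
$$\int\sqrt\lambda\,d\omega=\frac{2\sqrt q}\pi\int_0^\infty\frac{dy}{\sqrt{(1+y^2)(1+qy^2)}}\ge\frac{2\sqrt q}\pi\int_0^\infty\frac{dy}{(1+y)(1+\sqrt q\,y)}=\frac{\sqrt q\,\ln(1/q)}{\pi(1-\sqrt q)}.$$
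The first property follows from $1-\sqrt q\le\sqrt{1-q}$.

Define $\kappa_i\in(0,1)$ by $\kappa_i^2=q(1+\alpha_i)/(1+q\alpha_i)$. Since
$$1+\alpha_i\Lambda(\zeta)=\frac{(1+q\alpha_i)(1-\kappa_i^2\zeta^2)}{1-q\zeta^2},$$
we have $\varphi(\Lambda(\zeta))=Q(\zeta)/\prod_i(1-\kappa_i^2\zeta^2)$ for a polynomial $Q$ of degree at most $2K$.

The function $Q(\zeta)/\prod_i(1+\kappa_i\zeta)^2$ is bounded and analytic on the closed right half-plane. On the imaginary axis, its modulus is $|\varphi\circ\Lambda|$. At $\zeta=1$, it equals $\prod_i(1-\kappa_i)/(1+\kappa_i)$. The Poisson–Jensen inequality at $\zeta=1$ therefore gives
$$\int\ln|\varphi|\,d\omega\ge-\sum_i\ln\frac{1+\kappa_i}{1-\kappa_i}.$$
Finally,
$$\ln\frac{1+\kappa_i}{1-\kappa_i}=2\operatorname{arsinh}\frac{\kappa_i}{\sqrt{1-\kappa_i^2}}\le\frac{2\kappa_i}{\sqrt{1-\kappa_i^2}}=2\Gamma\sqrt{1+\alpha_i},$$
which proves the second property. ∎

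**Theorem 5.2.** *Let $0<q<1$ and $C,c>0$. For an oblivious method, consider the bound*
$$\mathbb E[F(x_t)-F(x^*)]\le Ce^{-ct\sqrt\lambda}\qquad\text{for all }t\ge1,\ \lambda\in[q,1].\tag{18}$$

*(i) If (18) holds on the problems (I), then $c\le4\pi/\ln(1/q)$.*

*(ii) If (18) holds on the problems (II), then*
$$\liminf_{t\to\infty}\frac{\mathbb ES_t}t\ge\frac c{4\pi}\ln\frac1q.$$

*Proof.* Fix the random numbers. In (I), proximal calls are the identity, and a gradient call maps $y$ to $L\lambda(y-1)$. In (II), gradients vanish, and a proximal call maps $y$ to $(y+\alpha\lambda)/(1+\alpha\lambda)$. By induction over the calls, $\varphi(\lambda)=1-x_t$ has the form (17). In (I), we may take $K=t$ and all $\alpha_i=0$. In (II), the $\alpha_i$ are those of the proximal calls.

Let $S=t$ in case (I) and $S=S_t$ in case (II). Jensen's inequality and Lemma 5.1 give
$$\int\varphi(\lambda)^2e^{ct\sqrt\lambda}\,d\omega\ge\exp\Big(\Gamma\Big[\frac{ct}\pi\ln\frac1q-4S\Big]\Big).$$
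Since $F(x_t)-F(x^*)\ge\frac{Lq}2\varphi(\lambda)^2$, (18) bounds the expectation of the left side by $2C/(Lq)$. Applying Jensen's inequality to the expectation of the right side, we obtain
$$\frac{ct}\pi\ln\frac1q-4\,\mathbb ES\le\frac1\Gamma\ln\frac{2C}{Lq}.$$
Divide by $t$ and let $t\to\infty$. ∎

Letting $q\to0$ in (i) shows that no oblivious method satisfies a bound of the form (2), with any absolute constants, when $\nu$ is the modulus of $f$. By (ii), the same is true when $\nu$ is the modulus of $h$ and $\mathbb ES_t=\mathcal O(t)$. This covers FISTA with any prescribed momentum and restart schedule.

Part (ii) is sharp up to a constant factor. For $q\le1/4$, run OPG-E with $\theta_t=1$ and $N_t=N=\lfloor\log_4(1/q)\rfloor+1$. Theorem 4.2(ii), with $\nu=L\min\{\lambda,1/4\}$, gives (18) with $c=1/32$. Since $\mathbb P(J_t\ge j)\le2^{-j}$,
$$\frac{\mathbb ES_t}t\le\sqrt2+\sum_{j=1}^N2^{-j}\sqrt{1+4^j}\le\sqrt2\,(N+1)=\mathcal O\big(\ln(1/q)\big).$$

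## 6. Conclusion.

A nested chain of long proximal steps supplies the optimal order of damping for every strong convexity modulus of the regularizer, without any test on the iterates. The resulting method keeps the optimal convex rate and adapts to local and uniform convexity, at an average cost of at most two proximal steps per gradient. Oblivious methods cannot do the same for curvature in the smooth term. To cover all moduli $\nu/L\in[q,1]$ at the optimal order, a value of $\mathbb ES_t/t$ of order $\ln(1/q)$ is necessary and sufficient.

These results concern orders of complexity. The constants have not been optimized, and we make no claim about practical performance. It remains open whether a deterministic oblivious method can attain (2) with a bounded average number of proximal steps per gradient.
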